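# Minimax Learning Rates of Multikernel Regularization With Flexible Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*— Multikernel regularization selects Gaussian kernels by minimizing the same penalized empirical risk that fits the predictor. Whether this rule attains optimal learning rates has remained open. The classical rates for flexible variances are never faster than $n^{-1/2}$, and the fast rates for sparse multiple kernel learning need an incoherence condition that Gaussians violate. In this paper, we answer the question affirmatively for least square regression. On the torus, we prove that the convex scheme in a sum space of Gaussian kernels attains the minimax rate with no logarithmic loss. One regularization parameter serves for isotropic, anisotropic, and mixed smoothness of every order, in an unknown orientation, and for sums of such functions. On Euclidean domains, we prove that the scheme with one learned Gaussian attains the optimal exponent for Sobolev and multi-index models. Neither result uses a validation sample.**

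***Index Terms*— Flexible variances, Gaussian kernel, learning rate, minimax adaptation, multiple kernel learning, reproducing kernel Hilbert space (RKHS).**

## I. Introduction

The accuracy of a Gaussian kernel method depends strongly on the widths of the kernel. Multikernel regularization learns them by minimizing a regularized empirical risk over both the kernel and the predictor. It has two classical forms. The first searches for one Gaussian with flexible variances [21]. The second searches the convex hull of the Gaussians [1], [12], which amounts to an $\ell_1$ penalty in a sum of RKHSs [2].

The generalization ability of these schemes has been studied through uniform convergence [13], [21], the pseudodimension [16], and Rademacher chaos [20]. These analyses bound the sample error globally, so their rates are never faster than $n^{-1/2}$ for $n$ samples. The minimax rate for smoothness $s$ in dimension $d$ is $n^{-2s/(2s+d)}$. Recently, Huang *et al.* [8] analyzed a fixed kernel composed with a learned linear map. For $k$-index models they obtained exponents approaching $2s/(2s+2k)$, and they noted the gap to the conjectured optimal rate.

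Faster rates are known in two neighboring settings. For sparse multiple kernel learning, the bounds of [10] and [17] depend on incoherence between the RKHSs. This fails for Gaussians of different widths, whose RKHSs are nested. For a single Gaussian, nearly optimal rates hold when the widths are set from the smoothness, chosen by validation, or given a prior [4], [5], [7], [11]. General model selection also adapts to many structures [3]. These results do not describe the kernels that regularized risk minimization selects. As far as we know, it has not been determined whether the slow rates are caused by the classical schemes or by their analysis.

We show that both schemes admit optimal exponents. In the sum space, all components of the solution are positive Fourier multiples of one residual, so they cannot cancel. Moreover, a Gaussian can be selected only if this residual has energy at the Gaussian's own scale. These two facts take the place of incoherence. Our contributions are the following.

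1) For periodic Gaussians, the sum-space scheme with $\lambda\asymp n^{-1/2}$ attains the minimax rate, up to a constant, simultaneously over a large family of smoothness classes. The design density need only be bounded above and below.
2) With full covariance matrices, the same estimator adapts to an unknown orientation, and to sums of differently oriented components, with no loss in the rate.
3) On Euclidean domains, the scheme of [21] attains $n^{-2s/(2s+k)}$ up to logarithms for $k$-index models, without knowing $s$ or $k$.

Section II describes the schemes and gives a representer theorem. Section III states the error bounds, Section IV applies them, and Section V concludes. The proofs are in the appendices.

## II. Multikernel Regularization Algorithms

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$, $n\ge2$, be drawn independently from a distribution $\rho$. Put $f_\rho(x)=\mathbb E[y\mid x]$ and
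$$\mathcal E_{\mathbf z}(f)=\frac1n\sum_{i=1}^n(y_i-f(x_i))^2 .$$
We write $\|\cdot\|_\rho$, $\|\cdot\|_n$, and $\|\cdot\|_2$ for the $L^2$ norms of the input distribution, the empirical measure, and the Lebesgue measure. The excess risk of $f$ is $\|f-f_\rho\|_\rho^2$. The symbol $\lesssim$ hides constants that depend only on the fixed parameters of the theorem concerned.

### A. Regularization With One Learned Gaussian

Let $\mathcal A$ be any nonempty set of positive semidefinite $d\times d$ matrices. Denote by $(\mathcal H_A,\|\cdot\|_A)$ the RKHS of $G_A(x,x')=\exp(-|A(x-x')|^2)$ on $\mathbb R^d$. The first scheme is
$$\inf_{A\in\mathcal A}\ \min_{f\in\mathcal H_A}\ \big\{\mathcal E_{\mathbf z}(f)+\gamma\|f\|_A^2\big\}.\tag{1}$$
Diagonal matrices give the scheme of [21]. Let $\tilde f_{\mathbf z}$ come from any pair $(A,f)$ within $1/n$ of the infimum. We write $\operatorname{clip}f$ for the truncation of $f$ to $[-1,1]$.

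### B. Regularization in a Sum Space of Gaussians

For the second scheme, the input space is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For $0\prec M\preceq I$, periodize $\exp(-\pi x^TM^{-1}x)$ and normalize it to equal one at the origin. By Poisson summation, the resulting kernel is
$$K_M(x,x')=\sum_{\xi\in\mathbb Z^d}k_M(\xi)e^{2\pi i\xi\cdot(x-x')},\qquad k_M(\xi)=\frac{e^{-\pi\xi^TM\xi}}{Z_M},$$
where $\sum_\xi k_M(\xi)=1$ and
$$V_M\le Z_M\lesssim V_M,\qquad V_M:=(\det M)^{-1/2}.\tag{2}$$
Its RKHS $\mathcal H_M$ has the norm $\|f\|_M^2=\sum_\xi|\hat f(\xi)|^2/k_M(\xi)$.

Let $\mathcal S$ be the space of scalar, diagonal, or all symmetric matrices, and put $\mathcal S_n=\{M\in\mathcal S:n^{-2}I\preceq M\preceq I\}$. A *dictionary* is a compact set $\mathcal M\subset\mathcal S_n$ such that each $M\in\mathcal S_n$ has some $M'\in\mathcal M$ with $M/4\preceq M'\preceq M$. One may take $\mathcal M=\mathcal S_n$. In the scalar and diagonal cases, one may also take the finite grid with widths $\sqrt{M_{ii}}\in\{2^j/n:0\le j\le\log_2n\}$.

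The estimator is $f_{\mathbf z}=\sum_tf_t$, where finitely many $M_t\in\mathcal M$ and $f_t\in\mathcal H_{M_t}$ are chosen to minimize
$$\mathcal E_{\mathbf z}\Big(\sum_tf_t\Big)+2\lambda\sum_t\|f_t\|_{M_t}.\tag{3}$$
For a finite dictionary, this is a group lasso. Learning a kernel from the convex hull of the dictionary corresponds to the penalty $\gamma(\sum_t\|f_t\|_{M_t})^2$. The two forms have the same nonzero solutions, related by $\lambda=\gamma\sum_t\|f_t\|_{M_t}$ [2], [12].

We identify a measure $\nu$ with its Fourier coefficients. We write $1_E\nu$ for their restriction to a set $E$, $\|\nu\|_2$ for their $\ell_2$ norm, and $\langle\nu,h\rangle=\int h\,d\nu$. Define
$$[\nu]_M^2=\sum_\xi k_M(\xi)|\hat\nu(\xi)|^2,\qquad[\nu]_*=\sup_{M\in\mathcal S_n}[\nu]_M .$$
If $M/4\preceq M'\preceq M$, then $k_M\lesssim k_{M'}$ by (2). Hence
$$[\nu]_*\lesssim\sup_{M\in\mathcal M}[\nu]_M.\tag{4}$$

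*Theorem 1:* Problem (3) has a minimizer. For any minimizer, discard the zero components and put
$$\nu=\frac1n\sum_{i=1}^n(y_i-f_{\mathbf z}(x_i))\delta_{x_i},\qquad\mu_t=\|f_t\|_{M_t}/\lambda .$$
Then $[\nu]_M\le\lambda$ for all $M\in\mathcal M$, $[\nu]_{M_t}=\lambda$, and $\hat f_t=\mu_tk_{M_t}\hat\nu$. In particular,
$$|\hat f_{\mathbf z}(\xi)|=\sum_t\mu_tk_{M_t}(\xi)|\hat\nu(\xi)|.\tag{5}$$

Optimality conditions of this type are known [1], [12]. For sum spaces with fixed weights, the representation of all components through the same residuals appears in [19] and [22]. Appendix A gives a short proof.

## III. Generalization Error Analysis

### A. The Sum-Space Scheme

*Assumption 1:* The inputs have a density $p$ on $\mathbb T^d$ with $0<p_0\le p\le p_1$. The noise $\varepsilon=y-f_\rho(x)$ satisfies $\mathbb E[\varepsilon^2\mid x]\le v^2$ and $\mathbb E[e^{\varepsilon^2/b^2}\mid x]\le2$. For constants $a'\ge a>v$,
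$$a/\sqrt n\le\lambda\le a'/\sqrt n .$$
Within this interval, $\lambda$ may depend on the sample.

The smoothness classes are described by weights, which the algorithm does not know.

*Definition 1:* Let $\Pi_1,\dots,\Pi_q\in\mathcal S$ be orthogonal projections. Let $w:[0,\infty)^q\to[1,\infty)$ be nondecreasing in each variable, with $w(0)=1$. The weight $W(\xi)=w(|\Pi_1\xi|,\dots,|\Pi_q\xi|)$ is *admissible* with constant $\kappa\ge2$ if
$$w(2t_1+1,\dots,2t_q+1)\le\kappa\,w(t_1,\dots,t_q),\qquad W(\xi)\ge|\xi|^{1/\kappa}/\kappa$$
for all $t\in[0,\infty)^q$ and $\xi\in\mathbb R^d$. For $B\ge1$, define
$$\mathcal F_W=\Big\{f:\sum_\xi W(\xi)^2|\hat f(\xi)|^2\le B^2,\ \|f\|_\infty\le B\Big\},$$
$$N(u)=\#\{\xi\in\mathbb Z^d:W(\xi)\le u\},\qquad r_n=\inf_{u\ge1}\Big\{\frac{N(u)}n+\frac1{u^2}\Big\}.$$

Admissibility gives $W(\xi)\lesssim(1+|\xi|)^{\log_2\kappa}$ and $N(u)\lesssim u^{d\kappa}$. Thus $1/n\le r_n\lesssim n^{-\alpha}$, where $\alpha=2/(2+d\kappa)$.

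We assign to each kernel the *level*
$$\omega_M=w(R_1,\dots,R_q),\qquad R_l=\|\Pi_lM^{-1/2}\|_{\rm op}.$$
The next proposition, proved in Appendix B, shows that $[\nu]_M$ can be comparable to $[\nu]_*$ only through frequencies with $W(\xi)\asymp\omega_M$.

*Proposition 1:* There is a constant $C_1\ge1$ such that the following hold for every sequence $\nu$ and every $M\in\mathcal S_n$.

(a) For each $\eta>0$ there is $L=L(\eta,d,q,\kappa)$ such that $[1_{W<\omega_M/L}\,\nu]_M\le\eta[\nu]_*$.

(b) If $V_M\le n/2$, then $[1_{W>u\omega_M}\nu]_M\lesssim u^{-1}[\nu]_*$ for all $u>0$.

(c) $V_M\le C_1N(C_1\omega_M)$.

(d) If $C_1N(C_1u)\le n$, then $\|1_{W\le u}\nu\|_2^2\lesssim N(C_1u)[\nu]_*^2$, and every $\xi\in\mathbb Z^d$ with $W(\xi)\le u$ has $|\xi|\le2n$.

From now on, $\nu$ is the residual of Theorem 1, so $[\nu]_*\lesssim\lambda$ by (4). Put $\theta=(a+v)/(2a)<1$ and $\eta=(1-\theta)/2$. By (a) and (b), we can fix a deterministic constant $L\ge1$ such that
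$$[1_{W<\omega_M/L}\,\nu]_M\le\eta\lambda,\qquad\text{and}\qquad[1_{W>L\omega_M}\nu]_M\le\eta\lambda\ \text{ if }V_M\le n/2.\tag{6}$$
Choose $\omega_*\ge1$ with $N(\omega_*)/n+\omega_*^{-2}\le2r_n$, and set
$$N_*=N(\omega_*)\lesssim n^{1-\alpha},\qquad\omega=\frac{\omega_*}{C_1L^2}\gtrsim n^{\alpha/2}.$$
Let $P$ be the Fourier projection onto $\{W\le\omega\}$, and let $Q=I-P$. For $f_\rho\in\mathcal F_W$, put
$$g=Pf_\rho,\qquad\zeta=\frac1n\sum_i\varepsilon_i\delta_{x_i},\qquad\tau=\|f_\rho-g\|_n+\|P\zeta\|_2+\sqrt{N_*/n}+1/\omega .$$
Since $\|f_\rho-g\|_2\le B/\omega$ and $\mathbb E|\hat\zeta(\xi)|^2\le v^2/n$, we have
$$\mathbb E\tau^2\lesssim r_n.\tag{7}$$

The required probabilistic estimates are established in Appendix C.

*Proposition 2:* For large $n$, the following hold with confidence at least $1-n^{-10}$.

(a) $\max_i|\varepsilon_i|\le b\log n$ and $\tau\lesssim n^{-\alpha/2}\log n$.

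(b) $[Q\zeta]_*\le\theta a/\sqrt n\le\theta\lambda$.

(c) Every $h$ with an absolutely convergent Fourier series satisfies
$$\|h\|_2\lesssim\|h\|_n+\frac{\log^3n}{\sqrt n}\|\hat h\|_1+\sum_{|\xi|>n^2}|\hat h(\xi)| .$$

The central step is the following deterministic inequality, proved in Appendix D.

*Proposition 3:* For large $n$, if $[Q\zeta]_*\le\theta\lambda$, then $h=f_{\mathbf z}-g$ satisfies
$$\|h\|_n^2+\lambda\|\hat h\|_1\lesssim\tau^2+\tau\|h\|_2 .$$

Appendix E combines these propositions to prove our main result.

*Theorem 2:* Let Assumption 1 hold. For every dictionary and every admissible weight $W$,
$$\sup_{f_\rho\in\mathcal F_W}\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2\le Cr_n,$$
where $C$ depends only on $d,q,\kappa,B,p_0,p_1,b,v,a,a'$. Conversely, suppose that the noise is $\mathcal N(0,v^2)$ with $v>0$ and is independent of $x$. Then, for large $n$, every estimator has worst-case risk at least $cr_n$ over $\mathcal F_W$, with $c>0$ independent of $n$.

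*Remark 1:* Fast rates for penalized estimators usually rely on a penalty that splits across a subspace and its complement [14]. The penalty in (3) does not split in this way, since every component can use every frequency. We start from a subgradient identity, as in [9], and use (5) and Proposition 1 in place of the splitting.

*Remark 2:* The constant does not depend on the projections $\Pi_l$. With full covariance matrices, the bound is therefore uniform over all orientations. If $|y|\le1$, then $\lambda=2/\sqrt n$ works for every class.

### B. The Scheme With One Learned Gaussian

Define the regularization error of (1) by
$$\mathcal D(\gamma)=\inf_{A\in\mathcal A}\inf_{f\in\mathcal H_A}\big\{\|f-f_\rho\|_\rho^2+\gamma\|f\|_A^2\big\}.$$

*Theorem 3:* Suppose that $|y|\le1$, that the inputs lie in the unit ball of $\mathbb R^d$ with density at most $p_1$, and that $\|f_\rho\|_\rho\ge\beta>0$. For $\gamma=(\log n)^{d+2}/n$,
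$$\mathbb E\|\operatorname{clip}\tilde f_{\mathbf z}-f_\rho\|_\rho^2\le C\big(\mathcal D(\gamma)+\gamma\big),$$
where $C$ depends only on $d$, $p_1$, and $\beta$.

*Remark 3:* The proof, given in Appendix F, shows that the penalty of any function with a nonnegligible $L^2$ norm dominates the capacity of its kernel. The condition on $\|f_\rho\|_\rho$ can always be enforced, since replacing $y$ by $(y+2)/3$ gives $\beta=1/3$.

## IV. Examples

### A. Rates in the Sum Space

Let $u_1,\dots,u_d$ be an orthonormal basis, and take $\Pi_l=u_lu_l^T$. A diagonal dictionary allows the coordinate basis. A full dictionary allows any basis, which need not be known. The isotropic class uses $q=1$ and $\Pi_1=I$, so it is covered by every dictionary.

By (8) in Appendix B, $N(u)$ can be computed from the volume of $\{W\le u\}$. This gives Table I.

**TABLE I. Minimax rates attained by (3) with one value of $\lambda$**

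| Smoothness | $W(\xi)$ | Order of $r_n$ |
|---|---|---|
| Isotropic, $s>0$ | $(1+\lvert\xi\rvert)^s$ | $n^{-2s/(2s+d)}$ |
| Anisotropic, $s_l>0$ | $\max_l(1+\lvert u_l\cdot\xi\rvert)^{s_l}$ | $n^{-2/(2+\sum_l1/s_l)}$ |
| Mixed, $s>0$ | $\prod_l(1+\lvert u_l\cdot\xi\rvert)^s$ | $(n^{-1}\log^{d-1}n)^{2s/(2s+1)}$ |

The minimum of finitely many admissible weights is admissible, and its counting function is at most the sum of theirs. Suppose, then, that $f_\rho$ is a sum of a fixed number of functions from these classes, each with its own smoothness and basis. Theorem 2 shows that (3) learns $f_\rho$ at the rate of the hardest summand.

### B. Rates for Multi-Index Models

In Theorem 3, let $\mathcal A$ contain all positive semidefinite matrices. Let $f_\rho(x)=\varphi(Ux)$, where $U\in\mathbb R^{k\times d}$ has orthonormal rows and $\varphi\in H^s(\mathbb R^k)$.

Remove the frequencies of $\varphi$ above $1/\sigma$. The squared $L^2$ error is $O(\sigma^{2s})$, and the remaining function has squared norm $O(\sigma^{-k})$ in the Gaussian RKHS of width $\sigma$ on $\mathbb R^k$. The variable $Ux$ has a bounded density. Taking $A=U^TU/\sigma$ therefore gives $\mathcal D(\gamma)=O(\sigma^{2s}+\gamma\sigma^{-k})$, and
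$$\mathbb E\|\operatorname{clip}\tilde f_{\mathbf z}-f_\rho\|_\rho^2=O\Big(\big(n^{-1}\log^{d+2}n\big)^{2s/(2s+k)}\Big).$$

For $k=d$, scalar matrices suffice, so the scheme of [21] attains the minimax exponent for every $s>0$. For $k<d$, this is the exponent sought in [8]. That work uses a fixed $C^s$ kernel and a norm-constrained map, whereas we use a Gaussian and an unconstrained map.

## V. Conclusion

We have shown that regularized risk minimization selects Gaussian kernels well enough to attain optimal rates. The sum-space scheme is minimax up to constants over all admissible periodic classes. The scheme with one Gaussian is optimal up to logarithms for Sobolev and multi-index models on Euclidean domains. Two questions remain.

1) *Domains With Boundary:* Theorem 2 uses a design that covers the torus. We do not know whether (3) keeps its rates for high smoothness when there is a boundary.
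2) *Growing Dimension:* Our constants are not optimized in $d$. Their sharp order, and the cost of searching over full covariance matrices, deserve further study.

## Appendix A: Proof of Theorem 1

*Proof:* Let $\mathbf K_M$ be the Gram matrix of $K_M$. The vectors of sample values of the unit balls of the spaces $\mathcal H_M$ form the compact set
$$\mathcal U=\{\mathbf K_M^{1/2}c:|c|\le1,\ M\in\mathcal M\}.$$
By Carathéodory's theorem, $\operatorname{conv}\mathcal U$ is compact. Problem (3) minimizes $|\mathbf y-Ru|^2/n+2\lambda R$ over $R\ge0$ and $u\in\operatorname{conv}\mathcal U$, so it has a solution.

The function $K_M\nu=\int K_M(\cdot,x)\,d\nu(x)$ has Fourier coefficients $k_M\hat\nu$ and norm $[\nu]_M$ in $\mathcal H_M$. Also $\langle\nu,h\rangle=\langle K_M\nu,h\rangle_M$. Adding a small multiple of $h\in\mathcal H_M$ as a new component cannot decrease (3). Thus $\langle\nu,h\rangle\le\lambda\|h\|_M$, that is, $[\nu]_M\le\lambda$.

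Rescaling $f_t$ shows that $\langle\nu,f_t\rangle=\lambda\|f_t\|_{M_t}$. Equality then holds in the Cauchy–Schwarz inequality, so $[\nu]_{M_t}=\lambda$ and $f_t=\mu_tK_{M_t}\nu$. ∎

## Appendix B: Proof of Proposition 1

*Proof:* We begin with three elementary facts. Rounding $\xi\in\mathbb R^d$ to a nearest lattice point changes each $|\Pi_l\xi|$ by at most $\sqrt d$, and so changes $W$ by at most a constant factor. Hence
$$\operatorname{vol}\{W\le u\}\le N(Cu),\qquad N(u)\le\operatorname{vol}\{W\le Cu\}.\tag{8}$$
Since $|\Pi_l\xi|\le R_l(\xi^TM\xi)^{1/2}$, for every integer $j\ge0$,
$$\xi^TM\xi\le4^j\ \Longrightarrow\ W(\xi)\le\kappa^j\omega_M.\tag{9}$$
Finally, for $0\prec M\preceq I$,
$$M\succeq V_M^{-2}I,\qquad k_M(\xi)\lesssim e^{-2\xi^TM\xi}\,k_{M/4}(\xi).\tag{10}$$
The first bound holds because no eigenvalue exceeds one. The second follows from (2) and $3\pi/4>2$.

(a) Fix an integer $j\ge0$. Put $t_l=2^{-j}R_l$ and $J=\{l:t_l\ge1\}$. If $|\Pi_l\xi|\ge t_l$ for all $l\in J$, then $R_l\le2^j(|\Pi_l\xi|+1)$ for every $l$, and so $\omega_M\le\kappa^{j+1}W(\xi)$. With $L=\kappa^{j+1}$, this gives
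$$\{W<\omega_M/L\}\subset\bigcup_{l\in J}\{|\Pi_l\xi|<t_l\}.$$

For $l\in J$, the eigenvalues of $M+t_l^{-2}\Pi_l$ lie in $[n^{-2},2]$. Obtain $M'$ by replacing those above one by one. Then $M'\in\mathcal S_n$, $M'\preceq M+t_l^{-2}\Pi_l$, and
$$\det M'\ge2^{-d}\det M\cdot\det\big(I+t_l^{-2}M^{-1/2}\Pi_lM^{-1/2}\big)\ge2^{-d}4^j\det M .$$
On $\{|\Pi_l\xi|<t_l\}$ we have $\xi^TM'\xi\le\xi^TM\xi+1$, so $k_M(\xi)\lesssim2^{-j}k_{M'}(\xi)$ by (2). Summing over $l\in J$ gives
$$[1_{W<\omega_M/L}\,\nu]_M^2\lesssim q\,2^{-j}[\nu]_*^2.$$
It remains to choose $j$ large.

(b) The claim is trivial for $u<1$. Let $\kappa^j\le u<\kappa^{j+1}$. By (9), $W(\xi)>u\omega_M$ implies $\xi^TM\xi>4^j$. By (10), $M/4\in\mathcal S_n$ and
$$[1_{W>u\omega_M}\nu]_M\lesssim e^{-4^j}[\nu]_{M/4}\lesssim\kappa^{-j-1}[\nu]_*\le u^{-1}[\nu]_* .$$

(c) By (9), the set $\{W\le\omega_M\}$ contains the ellipsoid $\{\xi^TM\xi\le1\}$, whose volume is a constant times $V_M$. Now apply (8).

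(d) Partition the lattice points of $\{W\le u\}$ into nonempty cells. A cell is indexed by $\mathbf j\in\{0,1,\dots\}^q$ and is defined by $2^{j_l}\le1+|\Pi_l\xi|<2^{j_l+1}$ for all $l$. Put
$$M_{\mathbf j}=\frac1q\sum_l4^{-j_l}\Pi_l\in\mathcal S.$$
We have $M_{\mathbf j}\preceq I$, and $M_{\mathbf j}\succ0$ because $W(\xi)\to\infty$ as $|\xi|\to\infty$.

Pick a point $\xi_{\mathbf j}$ in each cell, and let
$$E_{\mathbf j}=\xi_{\mathbf j}+\{\xi\in\mathbb R^d:\xi^TM_{\mathbf j}\xi\le1/(4q)\}.$$
Every $\xi\in E_{\mathbf j}$ has $|\Pi_l(\xi-\xi_{\mathbf j})|\le2^{j_l-1}$. It follows that $W(\xi)\le\kappa u$ and $2^{j_l-1}\le1+|\Pi_l\xi|<2^{j_l+2}$. Thus each point lies in at most $3^q$ of these ellipsoids. By (8), for $C_1$ large enough,
$$\sum_{\mathbf j}V_{M_{\mathbf j}}\le C\operatorname{vol}\{W\le\kappa u\}\le C_1N(C_1u)\le n .$$

By (10), each $M_{\mathbf j}$ belongs to $\mathcal S_n$. On its cell, $\xi^TM_{\mathbf j}\xi\le4$. This gives both $|\xi|\le2n$ and $1\lesssim V_{M_{\mathbf j}}k_{M_{\mathbf j}}(\xi)$. Therefore
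$$\|1_{W\le u}\nu\|_2^2\lesssim\sum_{\mathbf j}V_{M_{\mathbf j}}[\nu]_{M_{\mathbf j}}^2\lesssim N(C_1u)[\nu]_*^2.\qquad∎$$

## Appendix C: Proof of Proposition 2

We use two published results.

*Lemma 1 (Hanson–Wright inequality [15, Th. 1.1]):* Let $\varepsilon$ have independent centered coordinates with $\mathbb Ee^{\varepsilon_i^2/b^2}\le2$. For every matrix $\mathbf K$ and every $t>0$,
$$\operatorname{Prob}\{|\varepsilon^T\mathbf K\varepsilon-\mathbb E\varepsilon^T\mathbf K\varepsilon|>t\}\le2\exp\Big(-c\min\Big\{\frac{t^2}{b^4\|\mathbf K\|_F^2},\frac t{b^2\|\mathbf K\|_{\rm op}}\Big\}\Big).$$

*Lemma 2 ([6, Th. 12.31]):* Evaluate $F$ distinct characters of $\mathbb T^d$ at $m$ independent uniform points, and let $\Phi$ be the resulting $m\times F$ matrix divided by $\sqrt m$. If $m\ge C\ell\log^4F$, then, with probability at least $1-F^{-\log^3F}$, every $\ell$-sparse vector $u$ satisfies $\frac12|u|^2\le|\Phi u|^2\le\frac32|u|^2$.

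*Proof of Proposition 2:* Each event below fails with probability at most $n^Ce^{-c\log^2n}$.

(a) Sub-Gaussian tails and a union bound give $\max_i|\varepsilon_i|\le b\log n$. They also give $|\hat\zeta(\xi)|\lesssim n^{-1/2}\log n$ for the at most $N_*$ frequencies with $W(\xi)\le\omega$.

The variables $(f_\rho-g)^2(x_i)$ are at most $B^2(1+\sqrt{N_*})^2$ and have mean at most $p_1B^2/\omega^2$. Bernstein's inequality gives $\|f_\rho-g\|_n^2\lesssim\omega^{-2}+N_*\log^2n/n$. Together, these bounds give $\tau^2\lesssim r_n\log^2n$.

(b) First let $V_M<\log^2n$. For large $n$, $W(\xi)>\omega$ implies $|\xi|\ge\log^3n$, and then $\xi^TM\xi\ge\log^2n$ by (10). The second bound in (10) gives
$$[Q\zeta]_M\lesssim e^{-\log^2n}\max_i|\varepsilon_i|=o(n^{-1/2}),$$
uniformly over such $M$.

Next fix $M$ with $V_M\ge\log^2n$. The entries of $\mathbf K_M$ lie in $[0,1]$. Given $x_i$, the off-diagonal entries of row $i$ are independent, with mean at most $p_1k_M(0)\le p_1/\log^2n$. Hoeffding's inequality for the row sums gives $\|\mathbf K_M\|_{\rm op}\lesssim n/\log^2n$. Also $\|\mathbf K_M\|_F^2\le n\|\mathbf K_M\|_{\rm op}$.

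Conditionally on the inputs, $n^2[\zeta]_M^2=\varepsilon^T\mathbf K_M\varepsilon$ has mean at most $v^2n$. Since $\theta a>v$, Lemma 1 gives
$$n[\zeta]_M^2\le\tfrac12(v^2+\theta^2a^2).$$
On $\mathcal S_n$, the entries of $\mathbf K_M$ are Lipschitz in $M$ with a constant polynomial in $n$. A union bound over a net of polynomial size therefore gives $n[\zeta]_M^2\le\theta^2a^2$ for all such $M$. Finally, $[Q\zeta]_M\le[\zeta]_M$.

(c) Since $p\ge p_0$, each input can be generated by drawing a uniform point with probability $p_0$, and a point from another fixed distribution otherwise. Except with probability $e^{-cn}$, there are $m\ge p_0n/2$ uniform points. Apply Lemma 2 to these points, with the frequencies $|\xi|\le n^2$ and $\ell=\lceil n/\log^6n\rceil$.

Suppose first that $\hat h$ is supported on these frequencies. Sort its entries by decreasing modulus, and split them into blocks $u_0,u_1,\dots$ of size $\ell$. Then $\sum_{j\ge1}|u_j|\le\|\hat h\|_1/\sqrt\ell$, and
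$$|u_0|\le\sqrt2\,|\Phi u_0|\le\sqrt2\,|\Phi\hat h|+\sqrt3\sum_{j\ge1}|u_j| .$$
As $|\Phi\hat h|^2\le2\|h\|_n^2/p_0$, the claim follows. For general $h$, the part with $|\xi|>n^2$ has supremum norm at most $\sum_{|\xi|>n^2}|\hat h(\xi)|$, and the triangle inequality completes the proof. ∎

## Appendix D: Proof of Proposition 3

*Proof:* Call a component *inner* if $\omega_{M_t}\le L\omega$, and *outer* otherwise. Put
$$S_{\rm in}=\sum_{\rm inner}\mu_t\lambda^2\frac{\omega_{M_t}}\omega,\qquad S_{\rm out}=\sum_{\rm outer}\mu_t\lambda^2 .$$
For large $n$, we have $C_1N_*\le n/2$. By Proposition 1(c), every inner component has $V_{M_t}\le n/2$. By Proposition 1(d),
$$\|1_{W\le L^2\omega}\,\nu\|_2\lesssim\lambda\sqrt{N_*}\lesssim\tau.\tag{11}$$

*Step 1: The inner components.* For an inner $M=M_t$, we have $[\nu]_M^2=\lambda^2$. By (6), at least half of this sum comes from the band $\omega_M/L\le W\le L\omega_M$. Hence
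$$\lambda^2\omega_M\le2L\sum_{W(\xi)\le L^2\omega}W(\xi)k_M(\xi)|\hat\nu(\xi)|^2 .$$
Multiply by $\mu_t/\omega$, sum over the inner components, and use (5). This gives
$$S_{\rm in}\le2L\sum_{W(\xi)\le L^2\omega}\frac{W(\xi)}\omega|\hat f_{\mathbf z}(\xi)|\,|\hat\nu(\xi)| .$$
Now write $f_{\mathbf z}=h+g$. The Cauchy–Schwarz inequality and (11) yield
$$S_{\rm in}\lesssim\tau\big(L^2\|h\|_2+B/\omega\big)\lesssim\tau\|h\|_2+\tau^2.\tag{12}$$

*Step 2: The high frequencies.* By Theorem 1, the Cauchy–Schwarz inequality, and $\sum_\xi k_{M_t}(\xi)=1$,
$$\langle\nu-\zeta,Qf_t\rangle\ge\mu_t[Q\nu]_{M_t}\big([Q\nu]_{M_t}-\theta\lambda\big),\qquad\|\widehat{Qf_t}\|_1\le\mu_t[Q\nu]_{M_t}.$$
For an outer component, $\{W\le\omega\}\subset\{W<\omega_{M_t}/L\}$. Thus (6) gives $(1-\eta)\lambda\le[Q\nu]_{M_t}\le\lambda$. For an inner component, Proposition 1(b) gives $[Q\nu]_{M_t}\lesssim\lambda\omega_{M_t}/\omega$. Since $1-\eta-\theta=\eta\le1/2$, summing over $t$ yields
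$$\langle\nu-\zeta,Qf_{\mathbf z}\rangle\ge\frac\eta2S_{\rm out}-CS_{\rm in},\qquad\lambda\|\widehat{Qf_{\mathbf z}}\|_1\lesssim S_{\rm out}+S_{\rm in}.\tag{13}$$

*Step 3: The error identity.* The residual at $x_i$ equals $\varepsilon_i+(f_\rho-g)(x_i)-h(x_i)$. Pairing it with $h=Ph+Qf_{\mathbf z}$ gives
$$\|h\|_n^2+\langle\nu-\zeta,Qf_{\mathbf z}\rangle=\frac1n\sum_i(f_\rho-g)(x_i)h(x_i)-\langle\nu-\zeta,Ph\rangle .$$
By (11), the right side is at most $\frac12\|h\|_n^2+\frac12\tau^2+C\tau\|h\|_2$. Combining this with (12) and (13), we obtain
$$\|h\|_n^2+S_{\rm out}+S_{\rm in}\lesssim\tau^2+\tau\|h\|_2 .$$
The claim follows from the second bound in (13) and from $\lambda\|\widehat{Ph}\|_1\le\lambda\sqrt{N_*}\|h\|_2\lesssim\tau\|h\|_2$. ∎

## Appendix E: Proof of Theorem 2

*Proof of the upper bound:* Comparison with the zero function gives
$$\|f_{\mathbf z}\|_\infty\le\sum_t\|f_t\|_{M_t}\le\mathcal E_{\mathbf z}(0)/(2\lambda).\tag{14}$$
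Thus $\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^4\lesssim n^2$. This settles bounded $n$. By the Cauchy–Schwarz inequality, it also shows that the failure event of Proposition 2 contributes $O(n^{-4})$ to the risk.

Now work on the event of Proposition 2, with $h=f_{\mathbf z}-g$. By Proposition 1(d), $\hat g$ vanishes for $|\xi|>n^2$. For these frequencies $\xi^TM_t\xi\ge n^2$, so (10) and (14) give
$$\sum_{|\xi|>n^2}|\hat h(\xi)|\lesssim e^{-n^2}\sum_t\|f_t\|_{M_t}\lesssim n^{-1/2}\le\tau .$$
Propositions 2(c) and 3 then give
$$\|h\|_2\lesssim\big(\tau^2+\tau\|h\|_2\big)^{1/2}+\big(\tau^2+\tau\|h\|_2\big)\log^3n+\tau .$$
By Proposition 2(a), $\tau\log^3n\to0$. Hence $\|h\|_2\lesssim\tau$ for large $n$. It follows that $\|f_{\mathbf z}-f_\rho\|_\rho\lesssim\tau$, and (7) completes the argument.

*Proof of the lower bound:* This is the standard hypercube argument. Let $u$ be the smallest number in $[1,\infty)$ with $u^2N(u)\ge n$. Then $n^{\alpha/2}\lesssim u\le\sqrt n$. For large $n$ we have $u>1$, and approaching $u$ from below gives $r_n\le2u^{-2}$.

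Put $m=\lfloor n/u^2\rfloor$, so that $r_n/4\le m/n\lesssim n^{-\alpha}$. Choose $m$ elements $\phi_j$ of the real orthonormal trigonometric basis with frequencies in $\{W\le u\}$. For $\mathbf s\in\{\pm1\}^m$, let $f_{\mathbf s}=n^{-1/2}\sum_js_j\phi_j$. Then $\sum_\xi W^2|\hat f_{\mathbf s}|^2\le u^2m/n\le1$.

Sign vectors that differ in one place give sample distributions with Kullback–Leibler divergence at most $2p_1/v^2$. Assouad's lemma [18, Th. 2.12] shows that the squared $L^2$ risk of any estimator, averaged over $\mathbf s$, is at least $cm/n$.

The frequencies are polynomially bounded in $n$. Hoeffding's inequality on a grid of polynomial size therefore shows that $\|f_{\mathbf s}\|_\infty>1$ for only an $o(1)$ fraction of the signs. We may project the estimator onto the $L^2$ ball of radius $\sqrt{m/n}$, which does not increase its loss and bounds it by $4m/n$. The exceptional signs then contribute $o(m/n)$. All other $f_{\mathbf s}$ belong to $\mathcal F_W$, and $p\ge p_0$ gives the claim. ∎

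## Appendix F: Proof of Theorem 3

*Proof:* The loss is at most $4$, so we may assume that $n$ is large. Write
$$\Delta(f)=\|\operatorname{clip}f-f_\rho\|_\rho^2,\qquad\Delta_{\mathbf z}(f)=\mathcal E_{\mathbf z}(\operatorname{clip}f)-\mathcal E_{\mathbf z}(f_\rho).$$
Let $A$ be the selected matrix and $R=\|\tilde f_{\mathbf z}\|_A$. Comparison with zero gives $R^2\le2/\gamma\le n$.

*Step 1: A comparison function.* Put $D=\mathcal D(\gamma)+\gamma$. Choose $A_0\in\mathcal A$ and $f_0$ with $\|f_0-f_\rho\|_\rho^2+\gamma\|f_0\|_{A_0}^2\le D$. Clipping does not increase the empirical risk, so
$$\Delta_{\mathbf z}(\tilde f_{\mathbf z})+\gamma R^2\le T:=\mathcal E_{\mathbf z}(f_0)-\mathcal E_{\mathbf z}(f_\rho)+\gamma\|f_0\|_{A_0}^2+1/n.\tag{15}$$
We have $0\le\mathbb ET\le2D$. Since $\|f_0\|_\infty^2\le D/\gamma$, we also have $\operatorname{Var}T\le(\|f_0\|_\infty+3)^2D/n\lesssim D^2$. Thus $\mathbb E|T|\lesssim D$.

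*Step 2: A global bound.* We count Gram matrices as in [16]. Round the entries $G_{A'}(x_i,x_j)$ down to multiples of $1/n$. The result is determined by the position of $(A')^2$ relative to at most $n^3$ hyperplanes, so there are at most $n^C$ possible results.

For a fixed Gram matrix $\mathbf G$ and random signs $\mathbf s$, the variable $(\mathbf s^T\mathbf G\mathbf s)^{1/2}$ has mean at most $\sqrt n$ and bounded differences $2$. Matrices with the same rounding give quadratic forms that differ by at most $n$. Hence the union of the unit balls of all $\mathcal H_{A'}$ has Rademacher average $O(\sqrt{\log n/n})$. Symmetrization, contraction, and McDiarmid's inequality give, with probability at least $1-1/n$,
$$\sup_{A'}\sup_{\|f\|_{A'}^2\le2/\gamma}|\Delta(f)-\Delta_{\mathbf z}(f)|\le C\sqrt{\frac{\log n}{n\gamma}}\le\frac{\beta^2}8.\tag{16}$$

*Step 3: A bound at each scale.* For $1\le V\le n^2$, let $\mathcal G_V$ consist of all $f$ such that $\|f\|_{A'}^2\le n$ for some $A'\succeq0$ with $\det(I+A')\le V$. Such an $f$ has the form $\psi(A'x)$, where $\|\psi\|_I\le\sqrt n$. By the reproducing property, the directional derivatives of $\psi$ of order $j$ are at most $\sqrt{n(2j)!/j!}\le2^j\sqrt{n\,j!}$.

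The image of the unit ball under $A'$ is covered by $O(V)$ balls of radius $1/4$. On each of them, a Taylor polynomial of degree $O(\log n)$ approximates $\psi$ within $1/n$. For fixed $A'$, these functions are thus bounded by $\sqrt n$ and lie within $1/n$ of a linear space of dimension $O(V\log^dn)$. Since $\psi$ is $\sqrt{2n}$-Lipschitz and $\|A'\|_{\rm op}\le n^2$, a net of polynomial size suffices for $A'$. Hence $\mathcal G_V$ has a uniform cover on the unit ball with radius $O(1/n)$ and log-cardinality $O(V\log^{d+1}n)$.

The excess loss of $\operatorname{clip}f$ is bounded by $4$ and has variance at most $16\Delta(f)$. Apply Bernstein's inequality and a union bound over these covers. With probability at least $1-1/n$,
$$\Delta(f)\le2\Delta_{\mathbf z}(f)+\frac{CV\log^{d+1}n}n\tag{17}$$
for all powers of two $V\in[1,n^2]$ and all $f\in\mathcal G_V$.

*Step 4: The penalty controls the scale.* Assume (16) and (17). If $T>\beta^2/8$, then $\Delta(\tilde f_{\mathbf z})\le4\le32T/\beta^2$. Otherwise, (15) and (16) give $\Delta(\tilde f_{\mathbf z})\le\beta^2/4$, so $\|\tilde f_{\mathbf z}\|_\rho\ge\beta/2$.

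By Schur's test, the integral operator of $G_A$ has norm at most $\sup_x\int G_A(x,x')p(x')\,dx'$. Integrating in an eigenbasis of $A$ bounds this by $C/\det(I+A)$. Therefore
$$\beta^2/4\le\|\tilde f_{\mathbf z}\|_\rho^2\le CR^2/\det(I+A).$$
Thus $\tilde f_{\mathbf z}\in\mathcal G_V$ for a power of two $V\lesssim R^2\le n$. By (15), (17), and the choice of $\gamma$,
$$\Delta(\tilde f_{\mathbf z})\le2T-2\gamma R^2+\frac{CR^2\log^{d+1}n}n\le2T .$$
In both cases, $\Delta(\tilde f_{\mathbf z})\lesssim|T|$. Taking expectations gives $\mathbb E\Delta(\tilde f_{\mathbf z})\lesssim D+1/n\lesssim D$. ∎
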